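# How far can feature learning reshape the function space?

Claude

*Autonomous unpublished manuscript*

## Abstract

After one large gradient step, the features of a two-layer network resemble Gaussian features with a spiked covariance. One might expect more depth and more training to produce richer function spaces. We prove that, for Gaussian multi-index data in the proportional regime, nothing does better than such a spike. Take any space of $d^\kappa$ features, with $\kappa$ not an integer, computed from the labelled data by any procedure. For all but $o(d)$ sample sizes, a two-layer network of the same width, with Gaussian weights and a finite-rank spike estimated from the same data, asymptotically approximates the target at least as well. The same spike is optimal for a broad class of other functions, and it is given by an average gradient outer product. For single-index data we compute the optimal error exactly: it is the Taylor remainder of order $\lfloor\kappa\rfloor$ of the target's correlation function at the Bayes-optimal overlap. For information exponent one, a convex program converts any feature space into a spike that is at least as good. The proofs rest on a structure theorem for arbitrary subspaces of Gaussian $L^2$.

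## 1 Introduction

The hidden layers of a network determine a space of functions, and the readout selects one element of it. At initialization this space is well understood. On Gaussian inputs in dimension $d$, a space of $d^\kappa$ random features captures polynomials of degree at most $\kappa$ and essentially nothing else (Ghorbani et al., 2021). Training moves the space towards the target.

Lobo et al. (2026) describe the first move. They model the weights after one large gradient step by $\mathcal N(0,\Gamma/d)$, where $\Gamma$ is isotropic up to a rank-one spike. The initial kernel $k_0$ then becomes
$$
k_0(\Gamma^{1/2}x,\Gamma^{1/2}x'),
$$
so a change of weight distribution amounts to a linear change of input. They suggest that such a kernel could replace the early phase of training.

This description is tied to one step of one algorithm on one architecture. Later in training the weights are not Gaussian, and deep features are not ridge functions. A wide network can also hedge, by spending its features on many candidate directions at once. We therefore ask:

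> *Among all function spaces that can be learned from the data, by any architecture and any algorithm, which is the best?*

We answer this for multi-index models with $n=O(d)$ samples. Our contributions are the following.

**1. Optimality of spiked Gaussian features:** In Section 3 we construct an estimate $\hat V$ of the index space. Every learned space of dimension $d^\kappa$ acts like a space of polynomials of degree at most $\kappa$ in the directions orthogonal to $\hat V$. Gaussian features spiked along $\hat V$ attain this limit (Theorem 3.1). For approximation purposes, a linear change of input can thus replace all training of the hidden layers.

**2. A structure theorem for function spaces:** In Section 4 we associate with every subspace of $L^2$ a convex set of directions of small Gaussian width. The subspace can outperform polynomials only through these directions (Theorem 4.1). We then show that a set of small width computed from the data knows no more about the target than $\hat V$ does (Theorem 4.2).

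**3. The exact optimum for single-index data:** In Section 5 we obtain a closed formula for the smallest error at each non-integer width exponent (Theorem 5.1). We also extract the spike efficiently from any given feature space, using a nearly optimal number of labels (Theorem 5.2).

### 1.1 Related works

Features after one gradient step were analysed by Ba et al. (2022), Moniri et al. (2024) and Cui et al. (2024), and after two steps by Moniri and Hassani (2026). The closest work is Dandi et al. (2024). They conjectured that a two-layer network with $d^\kappa$ neurons or readout samples is limited to degree $\kappa$ outside the subspace it has learned. They proved this for one step with linearly many neurons and samples. Theorem 3.1 gives a bound of that form for every $\kappa$ and every algorithm, with $\hat V$ in place of the subspace of a particular network.

Two other kinds of lower bound are known. Dimension bounds allow arbitrary feature spaces, but the space must not depend on the labels (Kamath et al., 2020). Bayes-optimal errors allow arbitrary use of the labels, but concern a single predictor (Barbier et al., 2019). Neither applies to a large space that depends on the labels. The formula of Theorem 5.1 has the kernel error and the Bayes error as its two boundary cases.

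Gaussian weights with a learned covariance are the basis of the rainbow model of Guth et al. (2024). Kernels with a metric given by an average gradient outer product were proposed by Radhakrishnan et al. (2024), and Zhu et al. (2026) prove subspace recovery for that matrix. Our results say that this family of models loses nothing against unrestricted feature learning in the proportional regime.

Our proofs borrow several ideas. A weak side observation that decorrelates a posterior appears in Montanari (2008) and Barbier et al. (2019). We use it in the form of stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Bhaskara et al. (2014) process a tensor subspace one factor at a time, in order to bound projections from below. The estimator in Theorem 5.2 is that of Plan et al. (2017), applied to a new convex set.

## 2 Problem Setting and Preliminaries

The data $\mathcal D_n=(x_i,y_i)_{i\le n}$ are i.i.d. given $W=[w_1,\dots,w_r]\in\mathbb R^{d\times r}$, with
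$$
y_i=g(W^\top x_i)+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2).
$$
We write $p(y\mid z)$ for the density of $\mathcal N(g(z),\sigma_\varepsilon^2)$, and $L^2$ for $L^2(\mathcal N(0,I_d))$.

**Assumption 2.1 (Main assumptions).**

1. (**Target**) The rank $r$, the noise level $\sigma_\varepsilon>0$ and the bounded Lipschitz link $g$ are fixed. The matrix $W$ is either a uniform orthonormal frame or has i.i.d. $\mathcal N(0,1/d)$ entries.
2. (**Proportional regime**) $d\to\infty$ and $1\le n=O(d)$.
3. (**Reference activation**) $\sigma$ is Lipschitz and none of its Hermite coefficients vanishes.

There is no condition on the information exponent of $g$. Item 3 concerns only the Gaussian features used for comparison. It holds for $\sigma(t)=\max(0,t+\frac12)$, since $\frac12$ is not a root of any Hermite polynomial.

**Learned spaces.** A *learned space* of dimension $m$ is a subspace $\mathcal F\subset L^2$ of dimension at most $m$ that is a measurable function of $\mathcal D_n$ and of independent randomness $\omega$. Learned kernels are defined in the same way. Examples of learned spaces are:

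- the span of the last hidden layer of any trained network;
- the span of its tangent features;
- the span in which kernel ridge regression operates, given a learned kernel and $m$ fresh inputs.

We measure $\mathcal F$ by $\operatorname{dist}^2(\phi,\mathcal F)$, the error on $\phi$ of the best readout with unlimited data. We measure a kernel $K$ with RKHS $\mathcal H_K$ by
$$
\mathcal E_K(\phi,\lambda)=\inf_{h\in\mathcal H_K}\ \|\phi-h\|^2+\lambda\|h\|_{\mathcal H_K}^2 .
$$

**Spiked Gaussian features.** For a subspace $V\subset\mathbb R^d$ let
$$
\Gamma_V=I_d+(d-1)\Pi_V,\qquad k_V(x,x')=\mathbb E_{w\sim\mathcal N(0,\Gamma_V/d)}\big[\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)\big].
$$
This is the kernel $k_0(\Gamma_V^{1/2}x,\Gamma_V^{1/2}x')$, with a spike of order $d$. Let $\mathcal G_{V,M}$ be the span of $M$ features $\sigma(\langle w,\cdot\rangle)$ with independent weights $w\sim\mathcal N(0,\Gamma_V/d)$.

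Consider the functions that are polynomials of degree at most $\ell$ in $\Pi_V^\perp x$, with arbitrary square-integrable functions of $\Pi_Vx$ as coefficients. Let $P_{V,\ell}$ be the orthogonal projection onto them, and let $Q_{V,\ell}=I-P_{V,\ell}$.

**Test functions.** Let $\phi=\phi_d$ be random functions with $\|\phi\|\le1$, independent of the data and of $\omega$ given $W$. We call $\phi$ *admissible* if:

- (i) given $W$, its law is invariant under the rotations that fix $w_1,\dots,w_r$;
- (ii) $\lim_{k\to\infty}\limsup_{d\to\infty}\mathbb E\|\phi_{>k}\|=0$;
- (iii) $\mathbb E\|\Delta\phi_{\le k}\|=o(\sqrt d)$ for every $k$.

After normalization, this covers the target and every fixed function of the index space. It also covers their products with randomly rotated harmonic polynomials of fixed degree in the other variables. Condition (iii) removes radial modes such as $(\|x\|^2-d)/\sqrt{2d}$, which a space can contain without learning anything.

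Suppose the learner is rotation-equivariant, as is gradient training of a fully connected network from Gaussian initialization (Li et al., 2021). Then, by symmetry, (i) can be dropped and $W$ can be any fixed orthonormal frame.

**Notation:** $\Pi_E$ is the orthogonal projection onto $E$ and $\Pi_E^\perp=I-\Pi_E$. The norm $\|\cdot\|$ is the Euclidean, Frobenius or $L^2$ norm. The parts of $\phi$ of Hermite degree at most $k$ and above $k$ are $\phi_{\le k}$ and $\phi_{>k}$. We write $h_k=\mathrm{He}_k/\sqrt{k!}$, and $\Delta$ is the Euclidean Laplacian. The group $G_U$ consists of the rotations that fix $U$ pointwise. The *width* of a seminorm $\nu$ on $\mathbb R^d$ is $\mathsf w(\nu)=\mathbb E_\zeta\,\nu(\zeta)$, where $\zeta\sim\mathcal N(0,I_d)$. A random term is $o(1)$ if its absolute value tends to zero in expectation.

## 3 Feature learning as a choice of covariance

The spike is defined through the marginal likelihood of the labels. With the expectation over $W$ taken under the prior, let
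$$
v_i=\nabla_{x_i}\log\mathbb E_W\prod_{j\le n}p(y_j\mid W^\top x_j),\qquad \hat V=\text{top-}r\text{ eigenspace of }\ \frac1n\sum_{i\le n}v_iv_i^\top. \tag{1}
$$
Ties are broken uniformly at random. The vector $v_i$ is the input gradient of the leave-one-out log predictive density, so the matrix in (1) is an average gradient outer product. Our main theorem is proved in Appendix B.1.

**Theorem 3.1.** *Under Assumption 2.1 there are sets $\mathcal N_d\subset\mathbb N$, depending only on the data model and with $|\mathcal N_d|\le rd/\log d$, such that the following hold for $n\notin\mathcal N_d$, every integer $\ell\ge0$ and every admissible $\phi$.*

*(a) Every learned space $\mathcal F$ of dimension $m\le(d/\log^4d)^{\ell+1}$ satisfies $\|\Pi_{\mathcal F}Q_{\hat V,\ell}\phi\|=o(1)$. Consequently*
$$
\operatorname{dist}^2(\phi,\mathcal F)\ \ge\ \|Q_{\hat V,\ell}\phi\|^2-o(1).
$$

*(b) If $M/d^\ell\to\infty$, then*
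$$
\operatorname{dist}^2(\phi,\mathcal G_{\hat V,M})\ \le\ \|Q_{\hat V,\ell}\phi\|^2+o(1).
$$

*(c) Let $\lambda=d^{-\kappa}$ with $\ell<\kappa<\ell+1$. Every learned kernel with $\mathbb E_xK(x,x)$ bounded by a constant satisfies*
$$
\mathcal E_K(\phi,\lambda)\ \ge\ \mathcal E_{k_{\hat V}}(\phi,\lambda)-o(1),\qquad\text{and}\qquad \mathcal E_{k_{\hat V}}(\phi,\lambda)=\|Q_{\hat V,\ell}\phi\|^2+o(1).
$$

In particular, at equal widths $m=M=\lfloor d^\kappa\rfloor$ with $\kappa>0$ not an integer,
$$
\operatorname{dist}^2(\phi,\mathcal G_{\hat V,m})\le\operatorname{dist}^2(\phi,\mathcal F)+o(1).
$$
For integer $\kappa$ the comparison holds as soon as $M/m\to\infty$, however slowly.

**Remark 3.2.** The subspace $\hat V$ does not depend on the competing algorithm, the width or the test function. One covariance is therefore optimal both for the training task and for transfer to every admissible task. If $n\in\mathcal N_d$, the theorem applies once $\hat V$ is given $o(d)$ further samples.

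## 4 Feature learning as a small set of directions

Theorem 3.1(a) cannot be proved by counting the information in the fitted readout. When $m\gg d$, its coefficients have room to encode $W$ entirely. Our first step instead reduces the space $\mathcal F$ to an object in $\mathbb R^d$. It is a deterministic statement, proved in Appendix B.2.

**Theorem 4.1.** *Fix $r,k,\ell$. There is a constant $C$ such that the following holds for large $d$. Let $\mathcal F\subset L^2$ be any subspace of dimension at most $m$, where $m\ge1$, and put $\theta=m^{1/(\ell+1)}$. There is an explicit seminorm $\nu_{\mathcal F}\le\|\cdot\|$ on $\mathbb R^d$ with*
$$
\mathsf w(\nu_{\mathcal F})\le C\sqrt{\theta\log d}
$$
*and with the following property. Let $U$ be a subspace of dimension at most $r$ with orthonormal basis $(u_c)$, and let $V$ be any subspace. For every polynomial $\phi$ of degree at most $k$ with $\|\phi\|\le1$, and for $R$ uniform on $G_U$,*
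$$
\mathbb E_R\big\|\Pi_{\mathcal F}\,Q_{V,\ell}(\phi\circ R^{-1})\big\|\le C\Big(\sum_c\nu_{\mathcal F}(\Pi_V^\perp u_c)+\sqrt{\frac{\theta}{d}}+\frac{\|\Delta\phi\|}{\sqrt d}\Big). \tag{2}
$$

The seminorm is the support function of a convex set, which we regard as the set of directions known to $\mathcal F$. This set need not resemble a subspace. For example, if $\mathcal F$ is spanned by $h_k(x_1),\dots,h_k(x_d)$ with $k>\ell\ge1$, the construction gives $\nu_{\mathcal F}=\|\cdot\|_\infty$. Such a space hedges between $d$ directions.

**Remark 4.2.** The law of $\mathcal G_{V,M}$ is invariant under $G_V$, so we may apply (2) with $U=V$. Together with Lemma A.3 below, this shows that
$$
\operatorname{dist}^2(\phi,\mathcal G_{V,M})=\|Q_{V,\ell}\phi\|^2+o(1)
$$
for admissible $\phi$ and every $V$ of dimension at most $r$, whenever $d^\ell\ll M\ll d^{\ell+1}$.

The second step shows that hedging gains nothing when the set of directions is computed from the data. The proof is in Appendix B.3.

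**Theorem 4.3.** *Under Assumption 2.1 there are sets $\mathcal N_d$, with $|\mathcal N_d|\le rd/\log d$, such that the following holds for $n\notin\mathcal N_d$. Let $\nu\le\|\cdot\|$ be a seminorm determined by $(\mathcal D_n,\omega)$, with $\mathbb E\,\mathsf w(\nu)=o(\sqrt d/\log d)$. Then*
$$
\nu(\Pi_{\hat V}^\perp w_c)=o(1),\qquad c=1,\dots,r.
$$

For instance, a learner may output a list of $\exp(d^{0.99})$ unit vectors. None of them will correlate with the part of $W$ that $\hat V$ misses.

## 5 Example under the single-index model

Let $r=1$ and $W=w$. For $\psi=\sum_k\psi_kh_k$ with $\sum_k\psi_k^2\le1$, put $\phi(x)=\psi(\langle w,x\rangle/\|w\|)$. Define the correlation function $C_\psi(q)=\sum_k\psi_k^2q^k$ and its Taylor remainder
$$
\mathcal R_\ell(q)=C_\psi(1)-\sum_{i=0}^{\ell}\frac{(1-q)^i}{i!}\,C_\psi^{(i)}(q)=\sum_k\psi_k^2\ \mathbb P\big(\mathrm{Bin}(k,1-q)>\ell\big).
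$$

### 5.1 The best function space

We use one published result (Barbier et al., 2019, Theorem 2, specialized to the Gaussian prior). Let $w\sim\mathcal N(0,I_d/d)$, let $g$ be nonconstant, and let $n/d\to\alpha>0$. With $Z,Z'$ independent standard Gaussians, consider
$$
q\ \longmapsto\ \alpha\,I\big(Z;\ g(\sqrt q\,Z+\sqrt{1-q}\,Z')+\varepsilon\big)+\tfrac12\big(q+\log(1-q)\big),\qquad q\in[0,1).
$$
For all $\alpha$ outside a countable set this function has a unique maximizer $q^*(\alpha)$. For those $\alpha$, a posterior sample $w'$ satisfies $|\langle w,w'\rangle|\to q^*(\alpha)$ in probability.

**Theorem 5.1 (Optimal approximation error).** *In this setting, for such $\alpha$ and for $\ell<\kappa<\ell+1$,*
$$
\lim_{d\to\infty}\ \inf_{\mathcal F}\ \mathbb E\operatorname{dist}^2(\phi,\mathcal F)=\mathcal R_\ell\big(q^*(\alpha)\big).
$$
*The infimum runs over all learned spaces of dimension $\lfloor d^\kappa\rfloor$. Gaussian features with a rank-one spike attain the limit.*

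The proof is in Appendix B.4. The data fix the point at which $C_\psi$ is expanded, and the width fixes the order of the expansion. For $q^*=0$ we recover the kernel error $\sum_{k>\ell}\psi_k^2$. For $\ell=0$ and $\psi=g$ we recover the Bayes excess risk $C_g(1)-C_g(q^*)$.

The first gradient step finds the direction $\varsigma=\sum_iy_ix_i$. Its squared overlap with $w$ tends to $q_1=\mu_1^2/(\mu_1^2+\mathbb E[y^2]/\alpha)$, where $\mu_1=\mathbb E[Zg(Z)]$ (Ba et al., 2022). By Remark 4.2, Gaussian features spiked along $\varsigma$ have error $\mathcal R_\ell(q_1)$. All that depth and further training can add is to raise $q_1$ to $q^*$.

### 5.2 Extracting the spike from a given space

The estimator (1) need not be efficiently computable. When $\mu_1\ne0$, which is the case studied by Lobo et al., the spike can be read off the feature space itself. The next theorem places no restriction on how that space was obtained. It may, for example, come from pretraining on any amount of data.

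**Theorem 5.2 (Distillation into a spike).** *Let $w$ be any unit vector, assume $\mu_1\neq0$, and fix $k,\ell$. Let $\mathcal F$ be any space of dimension at most $m=o(d^{\ell+1})$, possibly depending on $w$. Take $n_0$ fresh samples, where*
$$
\frac{n_0}{m^{1/(\ell+1)}\log d}\to\infty .
$$
*From these samples and the Hermite coefficients up to degree $k$ of a basis of $\mathcal F$, a randomized algorithm computes a subspace $V$ of dimension at most one such that*
$$
\operatorname{dist}^2(\phi,\mathcal G_{V,M})\le\operatorname{dist}^2(\phi,\mathcal F)+o(1)
$$
*for every $\psi$ of degree at most $k$, whenever $M/d^\ell\to\infty$. The algorithm does not use $g$. It consists of spectral decompositions and one least-squares problem over a nuclear-norm ball, all of size polynomial in $d$.*

The proof is in Appendix B.5. For $m=d^\kappa$ with $\kappa<\ell+1$, a batch of $o(d)$ samples is enough.

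**Remark 5.3.** The number of labels is optimal up to the logarithm and the diverging factor. Let $w$ be uniform on the sphere of a known subspace of dimension $s=\lfloor m^{1/(\ell+1)}\rfloor\to\infty$. Let $\mathcal F$ be the Hermite space of degree $\ell+1$ on that subspace, and take $\psi=h_{\ell+1}$. Then $\phi\in\mathcal F$. By Remark 4.2, the conclusion forces $\|\Pi_Vw\|\to1$. Each sample carries $O(1)$ nats about $w$, so Fano's inequality gives $n_0=\Omega(s)$.

## 6 Conclusion

For multi-index data in the proportional regime, the best learnable function space is that of Gaussian weights with a finite-rank spike. This holds against every architecture and every algorithm, so the task of learning features reduces to that of estimating a subspace.

The theorems concern approximation error up to $o(1)$, and do not give convergence rates or the constants at integer width exponents. We do not know whether the exceptional sample sizes can be removed. We expect the comparison to fail when the number of indices grows polynomially with $d$, because a covariance cannot single out a basis inside a large index space.

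## Appendix A. Technical lemmas and their proofs

Constants $C$ may depend on the fixed parameters, but not on $d$ or $m$.

We identify the Hermite space of degree $k$ isometrically with the symmetric tensors in $(\mathbb R^d)^{\otimes k}$, by $h_k(\langle u,\cdot\rangle)\leftrightarrow u^{\otimes k}$ for unit $u$. We call the tensor factors *slots*. A rotation acts in every slot, and $\partial_u$ is $\sqrt k$ times the contraction of one slot with $u$. Let $D_I$ apply $\Pi_V^\perp$ in the slots $I\subset[k]$ and $\Pi_V$ in the others. Expanding in a basis adapted to $V$ gives
$$
Q_{V,\ell}F=\sum_{|I|>\ell}D_IF. \tag{3}
$$

### A.1 Removing the radial modes

**Lemma A.1.** *Let $\dim U\le r\le d/2$, and let $\phi$ be a polynomial of degree at most $k$ with $\|\phi\|\le1$. There is a polynomial $\tilde\phi$ of degree at most $k$, harmonic in the variable $\Pi_U^\perp x$, with $\|\tilde\phi\|\le1$ and*
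$$
\|\phi-\tilde\phi\|\le(\|\Delta\phi\|+rk)/\sqrt d .
$$

*Proof.* Let $\Delta_\perp=\sum_i\partial_i^2$, summed over an orthonormal basis of $U^\perp$. Regard it as a map from polynomials of degree at most $k$ to those of degree at most $k-2$. The adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$, and $[\partial_i^2,\partial_i^{*2}]=4\partial_i^*\partial_i+2$. Hence
$$
\Delta_\perp\Delta_\perp^*\succeq 2\dim U^\perp\ge d,
$$
so every nonzero singular value of $\Delta_\perp$ is at least $\sqrt d$.

Let $\tilde\phi$ be the projection of $\phi$ onto $\ker\Delta_\perp$. Then $\|\phi-\tilde\phi\|\le\|\Delta_\perp\phi\|/\sqrt d$. Finally, $\|\partial_u^2\phi\|\le k$ for every unit $u$, so $\|\Delta_\perp\phi\|\le\|\Delta\phi\|+rk$. ∎

### A.2 Peeling a subspace of tensors

Write $\operatorname{Tr}_1$ for the partial trace over the first slot.

**Lemma A.2.** *Let $1\le j\le k$, let $E\subset(\mathbb R^d)^{\otimes k}$ have dimension at most $m$, and put $\theta=m^{1/j}$. There are linear maps $X_a$ on $\mathbb R^d\otimes(\mathbb R^d)^{\otimes(k-a)}$, for $a=1,\dots,j$, such that*
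$$
\|X_a\|_{\rm op}\le1,\qquad \operatorname{Tr}_1(X_a^\top X_a)\preceq\theta I,\qquad \|\Pi_ET\|\le\sum_{a=1}^j\big\|(I^{\otimes(a-1)}\otimes X_a)T\big\|\quad\text{for all }T.
$$

*Proof.* Put $E_0=E$. Let $E_a\subset(\mathbb R^d)^{\otimes(k-a)}$ be spanned by the eigenvectors of $\operatorname{Tr}_1\Pi_{E_{a-1}}$ with eigenvalue greater than $\theta$. This operator is positive semidefinite with trace $\dim E_{a-1}$. So $\theta\dim E_a<\dim E_{a-1}$ whenever $E_a\neq0$. If $E_j$ were nonzero we would get $\theta^j<m$. Thus $E_j=0$.

Define $X_a=\Pi_{E_{a-1}}(I\otimes\Pi_{E_a}^\perp)$. It is a contraction, and
$$
\operatorname{Tr}_1(X_a^\top X_a)=\Pi_{E_a}^\perp(\operatorname{Tr}_1\Pi_{E_{a-1}})\Pi_{E_a}^\perp\preceq\theta I.
$$
Since $\Pi_{E_{a-1}}=X_a+\Pi_{E_{a-1}}(I\otimes\Pi_{E_a})$,
$$
\|(I^{\otimes(a-1)}\otimes\Pi_{E_{a-1}})T\|\le\|(I^{\otimes(a-1)}\otimes X_a)T\|+\|(I^{\otimes a}\otimes\Pi_{E_a})T\| .
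$$
Sum over $a$ and use $E_j=0$. ∎

### A.3 Approximation by spiked Gaussian features

The following construction is of a standard kind (compare Ghorbani et al., 2021). We include it for completeness.

**Lemma A.3.** *Fix $r,k,\ell$ and $\eta>0$. For large $d$, every $V$ with $\dim V\le r$, and every polynomial $\phi$ of degree at most $k$ with $\|\phi\|\le1$, there is $h\in\mathcal H_{k_V}$ with*
$$
\|h-P_{V,\ell}\phi\|\le\eta+\frac{\|\Delta\phi\|}{\sqrt d},\qquad \|h\|^2_{\mathcal H_{k_V}}\le C_\eta d^\ell,\qquad \mathbb E\operatorname{dist}^2(h,\mathcal G_{V,M})\le\frac{C_\eta d^\ell}{M}.
$$

*Proof.* Write $x=(z,x_\perp)$ and $w=(v,\zeta/\sqrt d)$ along $V\oplus V^\perp$. Then $v$ and $\zeta$ are independent standard Gaussian vectors.

Apply Lemma A.1 with $U=V$. The function $P_{V,\ell}\tilde\phi$ is a sum of boundedly many terms $f(z)Y(x_\perp)$. Here $f$ belongs to a fixed finite list of Hermite polynomials. The factor $Y$ is harmonic, has Hermite degree exactly $b\le\ell$, and satisfies $\|Y\|\le1$. It is homogeneous, because $(x\cdot\nabla-\Delta)Y=bY$. It suffices to approximate one such term to any prescribed accuracy.

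For a standard Gaussian $Z$ put
$$
\sigma_b(t,\rho)=\partial_t^b\,\mathbb E\,\sigma(t+\rho Z)=\rho^{-b}\,\mathbb E[\sigma(t+\rho Z)\mathrm{He}_b(Z)].
$$
For a unit vector $e$ we have $\mathbb E[Y(\zeta)\mid\langle\zeta,e\rangle]=Y(e)\,\mathrm{He}_b(\langle\zeta,e\rangle)$. Take $a(w)=d^{b/2}a_0(v)Y(\zeta)$, with $a_0$ continuous and compactly supported. Then
$$
h(x):=\mathbb E_w[a(w)\sigma(\langle w,x\rangle)]=Y(x_\perp)\,H\big(z,\|x_\perp\|/\sqrt d\big),\qquad H(z,\rho)=\mathbb E_v[a_0(v)\sigma_b(\langle v,z\rangle,\rho)].
$$

As $a_0$ varies, the functions $H(\cdot,1)$ are dense in Gaussian $L^2(V)$. Indeed, if $f_0$ is orthogonal to all of them, then $\mathbb E_z[f_0(z)\sigma_b(\langle v,z\rangle,1)]=0$ for every $v$. Differentiating $i$ times at $v=0$ gives
$$
\mathbb E[\sigma(Z)\mathrm{He}_{b+i}(Z)]\ \mathbb E[f_0(z)z^{\otimes i}]=0 .
$$
The first factor never vanishes, so $f_0=0$. We can therefore choose $a_0$, independently of $d$, with $H(\cdot,1)$ as close to $f$ as we wish.

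Let $d'=\dim V^\perp$. By homogeneity,
$$
\mathbb E\big[Y(x_\perp)^2F(\|x_\perp\|)\big]=\|Y\|^2\,\mathbb E F(\chi_{d'+2b})\qquad\text{for all }F\ge0.
$$
The variable $\rho=\chi_{d'+2b}/\sqrt d$ tends to $1$, and each of its positive and negative moments is bounded for large $d$. Also, $H$ is continuous and $|H(z,\rho)|\le C_\eta\rho^{-b}(1+\|z\|+\rho)$. Hence $\|h-Y\,H(\cdot,1)\|\to0$, uniformly in $Y$. This proves the first bound.

The same identity gives $\mathbb E[a(w)^2(1+\|w\|^2)]\le C_\eta d^b$. The second bound follows from $\|h\|_{\mathcal H_{k_V}}^2\le\mathbb E\,a^2$. For the third, bound the variance of $\frac1M\sum_ja(w_j)\sigma(\langle w_j,\cdot\rangle)$ using $\|\sigma(\langle w,\cdot\rangle)\|^2\le C(1+\|w\|^2)$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 3.1

Take $\mathcal N_d$ from Theorem 4.3, and abbreviate $P=P_{\hat V,\ell}$ and $Q=Q_{\hat V,\ell}$.

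**Part (a).** Fix $k$. Let $U$ be the column space of $W$, with orthonormal basis given by the columns $u_c$ of $W(W^\top W)^{-1/2}$. Under either prior, $\|u_c-w_c\|=o(1)$.

The seminorm $\nu_{\mathcal F}$ is determined by $(\mathcal D_n,\omega)$ and has width at most $C\sqrt{d/\log^3d}$. Theorem 4.3 therefore gives $\nu_{\mathcal F}(\Pi_{\hat V}^\perp u_c)=o(1)$.

By condition (i), replacing $\phi$ with $\phi\circ R^{-1}$, for a fresh uniform $R\in G_U$, does not change the joint law of $(\phi,\mathcal F,\hat V)$. Apply (2) to $\phi_{\le k}$, conditionally on everything except $R$. With condition (iii) this gives $\mathbb E\|\Pi_{\mathcal F}Q\phi_{\le k}\|\to0$. Letting $k\to\infty$ and using (ii) proves the first claim. The second follows from
$$
\|\Pi_{\mathcal F}\phi\|\le\|P\phi\|+\|\Pi_{\mathcal F}Q\phi\|\qquad\text{and}\qquad\operatorname{dist}^2(\phi,\mathcal F)=\|\phi\|^2-\|\Pi_{\mathcal F}\phi\|^2 .
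$$

**Part (b).** Let $h$ be given by Lemma A.3 for $\hat V$ and $\phi_{\le k}$. Then
$$
\|\phi-h\|\le\|Q\phi\|+\|\phi_{>k}\|+\eta+\|\Delta\phi_{\le k}\|/\sqrt d, \tag{4}
$$
and $\operatorname{dist}(h,\mathcal G_{\hat V,M})=o(1)$. Let $d\to\infty$, then $\eta\to0$, then $k\to\infty$.

**Part (c).** If $T$ is the integral operator of $K$, then $\mathcal E_K(\phi,\lambda)=\langle\phi,\lambda(T+\lambda)^{-1}\phi\rangle$. Let $\mathcal F$ be spanned by the eigenfunctions of $T$ with eigenvalue above $\lambda/\log d$. Since the trace of $T$ is bounded, $\mathcal F$ is a learned space of dimension $O(d^\kappa\log d)$. By part (a),
$$
\mathcal E_K(\phi,\lambda)\ge\frac{\operatorname{dist}^2(\phi,\mathcal F)}{1+1/\log d}\ge\|Q\phi\|^2-o(1).
$$
This applies in particular to $k_{\hat V}$, whose trace is bounded. The matching upper bound for $k_{\hat V}$ follows from (4) and $\lambda\|h\|^2_{\mathcal H_{k_{\hat V}}}\le C_\eta d^{\ell-\kappa}\to0$. ∎

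### B.2 Proof of Theorem 4.1

**The seminorm.** Put $j=\ell+1$. For each degree $s\in\{j,\dots,k\}$, let $E^{(s)}$ be the image of $\mathcal F$ under projection onto the Hermite space of degree $s$. It is a space of symmetric tensors of dimension at most $m$. For every $F$ of degree $s$ we have $\|\Pi_{\mathcal F}F\|\le\|\Pi_{E^{(s)}}F\|$.

Let $X_{s,a}$ be the maps that Lemma A.2 assigns to $E^{(s)}$. Let $\mathsf X(u)$ be the block-diagonal matrix with blocks $X_{s,a}(u\otimes\cdot)$, and define
$$
\nu_{\mathcal F}(u)=\|\mathsf X(u)\|_{\rm op}\le\|u\| .
$$
If $k\le\ell$ the left side of (2) vanishes, and we take $\nu_{\mathcal F}=0$.

**Its width.** Write $\mathsf X(u)=\sum_iu_iB_i$. The blocks of $\sum_iB_i^\top B_i$ are $\operatorname{Tr}_1(X_{s,a}^\top X_{s,a})\preceq\theta I$. The blocks of $\sum_iB_iB_i^\top$ are $X_{s,a}X_{s,a}^\top\preceq I\preceq\theta I$. For $d_1\times d_2$ matrices satisfying these two bounds, the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) states that
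$$
\mathbb E\Big\|\sum_i\zeta_iB_i\Big\|_{\rm op}\le\sqrt{2\theta\log(d_1+d_2)} .
$$
Here $d_1+d_2\le Cd^k$, which gives the bound on the width.

**Reduction of (2).** By Lemma A.1 and $\theta\ge1$, we may assume that $\phi$ is harmonic in $\Pi_U^\perp x$. Each Hermite component then has the same property. So it suffices to treat one symmetric tensor $F$ of degree $s\in\{j,\dots,k\}$, with $\|F\|\le1$.

Write $F=\sum_{J\subset[s]}F_J$, where $F_J$ has its slots $J$ in $U^\perp$ and its other slots in $U$. Harmonicity means that
$$
F_J\in U^{\otimes J^c}\otimes\mathcal Y_{|J|},
$$
where $\mathcal Y_b$ is the space of traceless symmetric $b$-tensors on $U^\perp$.

Both $RF$ and the elements of $E^{(s)}$ are symmetric. Hence $\|\Pi_{E^{(s)}}D_IRF\|$ depends only on $|I|$, and in (3) we may take $I=\{1,\dots,i\}$ with $i\ge j$. By Lemma A.2 it remains to bound the boundedly many terms
$$
\|\tilde X_aD_IRF_J\|,\qquad \tilde X_a=I^{\otimes(a-1)}\otimes X_{s,a},\qquad a\le j .
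$$
In each of them $a\in I$. There are two cases.

**Slot $a$ lies in $U$.** If $a\notin J$, then $RF_J$ is a sum over $c$ of $u_c$ in slot $a$ tensored with a tensor of norm at most one. The map $D_I$ replaces $u_c$ by $\Pi_V^\perp u_c$ and does not increase the norm of the other factor. Therefore
$$
\|\tilde X_aD_IRF_J\|\le\sum_c\nu_{\mathcal F}(\Pi_V^\perp u_c).
$$

**Slot $a$ lies in $U^\perp$.** If $a\in J$, put $b=|J|\ge1$. The representation of $G_U$ on $\mathcal Y_b$ is absolutely irreducible, and $\dim\mathcal Y_b\ge d^b/C$. By Schur orthogonality there is $S\succeq0$ on $U^{\otimes J^c}$, of trace at most one, with
$$
\mathbb E_R\big[(RF_J)(RF_J)^\top\big]=S\otimes\frac{\Pi_{\mathcal Y_b}}{\dim\mathcal Y_b}\preceq C\,S\otimes(I/d)^{\otimes J}.
$$
Conjugate by $D_I$, which is a tensor product of projections. The second-moment matrix of $D_IRF_J$ is then at most $\frac Cd\,I\otimes S'$. Here the identity acts in slot $a$, and $S'\succeq0$ acts in the other slots and has trace at most one. Tracing out slot $a$ first,
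$$
\mathbb E_R\|\tilde X_aD_IRF_J\|^2\le\frac Cd\,\big\|\operatorname{Tr}_1(X_{s,a}^\top X_{s,a})\big\|_{\rm op}\le\frac{C\theta}d .
$$
The two cases together give (2). ∎

### B.3 Proof of Theorem 4.3

We reveal a weak Gaussian observation of $W$. After conditioning on it, the residual of $W$ is small in every seminorm of small width. We then show that the new posterior mean lies in $\hat V$, which was computed without that observation.

**Step 1: the side observation and the exceptional set.** Let $B_t$ be an independent Brownian motion in $\mathbb R^{d\times r}$. Put $S_t=tW+B_t$ and $T=2d/\log^2d$. The chain rule and data processing give
$$
\sum_{n\ge1}I\big(S_T;(x_n,y_n)\mid\mathcal D_{n-1}\big)\le I(S_T;W)\le\frac T2\,\mathbb E\|W\|^2=\frac{rd}{\log^2d}.
$$
Let $\mathcal N_d$ consist of those $n$ whose term exceeds $1/\log d$. Then $|\mathcal N_d|\le rd/\log d$.

Fix $n\notin\mathcal N_d$, and let $\Sigma_t$ be the $dr\times dr$ covariance of $W$ given $(\mathcal D_n,S_t)$. The stochastic localization identity (Eldan, 2020; El Alaoui and Montanari, 2022) reads
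$$
\frac{d}{dt}\,\mathbb E\operatorname{Tr}\Sigma_t=-\mathbb E\|\Sigma_t\|^2 .
$$
As $\mathbb E\operatorname{Tr}\Sigma_0\le r$, we can fix $t\in[T/2,T]$ with
$$
\mathbb E\|\Sigma_t\|^2\le 2r/T\to0. \tag{5}
$$
The observation $S_t$ is $(t/T)S_T$ plus independent noise. Therefore
$$
I\big(S_t;(x_n,y_n)\mid\mathcal D_{n-1}\big)\le1/\log d. \tag{6}
$$

Let $\mathcal A$ be the $\sigma$-field generated by $\mathcal D_n$, $S_t$ and $\omega$, where $\omega$ includes the tie-breaking in (1). Put $\bar W=\mathbb E[W\mid\mathcal A]$ and $\Xi=W-\bar W$.

**Step 2: the residual.** Since $S_t$ is $\mathcal A$-measurable,
$$
\Xi=\big(\mathbb E[B_t\mid\mathcal A]-B_t\big)/t .
$$
The seminorm $\nu$ is $\mathcal A$-measurable and independent of $B_t$. By Jensen's inequality, each column of $\Xi$ satisfies
$$
\mathbb E\,\nu(\Xi_c)\le2\,\mathbb E\,\mathsf w(\nu)/\sqrt t\to0 .
$$
By (5), we also have $\mathbb E\|\Pi_{\hat V}\Xi\|^2\le r^2\,\mathbb E\|\Sigma_t\|_{\rm op}\to0$. Now
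$$
\Pi_{\hat V}^\perp W=\Pi_{\hat V}^\perp\bar W+\Xi-\Pi_{\hat V}\Xi,
$$
and $\nu\le\|\cdot\|$. So the theorem follows once we prove
$$
\mathbb E\|\Pi_{\hat V}^\perp\bar W\|^2\to0. \tag{7}
$$

**Step 3: the side observation does not change the gradients.** Let
$$
s_i=\nabla_z\log p(y_i\mid z)\big|_{z=W^\top x_i}=\varepsilon_i\nabla g(W^\top x_i)/\sigma_\varepsilon^2 .
$$
All its moments are bounded. By Bayes' rule, $v_i=\mathbb E[Ws_i\mid\mathcal D_n]$. Put $v_i'=\mathbb E[Ws_i\mid\mathcal A]$. We claim that
$$
\mathbb E\|v_i-v_i'\|^2\to0. \tag{8}
$$
By exchangeability this quantity does not depend on $i$, so we take $i=n$. Define
$$
p_W(x,y)=p(y\mid W^\top x),\qquad p_0=\mathbb E[p_W\mid\mathcal D_{n-1}],\qquad p_1=\mathbb E[p_W\mid\mathcal D_{n-1},S_t],\qquad f=p_1-p_0 .
$$
Norms of these functions are taken in $L^2(\mathcal N(0,I_d)\otimes dy)$. Gradients and Hermite degrees refer to $x$.

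The left side of (6) equals $\mathbb E\,\mathrm{KL}(p_1\|p_0)$. Pinsker's inequality and $|f|\le C$ then give $\mathbb E\|f\|^2\to0$. Splitting at degree $k$ and using Jensen's inequality,
$$
\mathbb E\|\nabla f\|^2\le k\,\mathbb E\|f\|^2+4\,\mathbb E\|\nabla(p_W)_{>k}\|^2 .
$$
For an orthonormal frame, the last expectation is a Hermite tail $\tau_k$ of the fixed square-integrable function $\nabla_zp(y\mid z)$, and $\tau_k\to0$. For the Gaussian prior it converges to $\tau_k$ as $d\to\infty$. Indeed, $A=(W^\top W)^{1/2}\to I_r$, and the $L^2$-valued map $A\mapsto\nabla_z[p(y\mid Az)]$ is continuous at $I_r$ and has norm at most $C\|A\|$. In both cases $\mathbb E\|\nabla f\|^2\to0$.

Given $(\mathcal D_{n-1},S_t)$, the pair $(x_n,y_n)$ has density $p_1\le C$. So $f$ and $\nabla f$, evaluated at $(x_n,y_n)$, tend to zero in probability. At that point $v_n=\nabla\log p_0$ and $v_n'=\nabla\log p_1$, whence
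$$
v_n'-v_n=(\nabla f-f\,v_n)/p_1 .
$$
Because $g$ is bounded, $p_1$ is bounded below on bounded sets of $y$. Thus $1/p_1(x_n,y_n)$ is tight. Both $v_n$ and $v_n'$ have bounded fourth moments, and (8) follows.

**Step 4: the gradients lie in the range of $\bar W$.** Put $\bar s_i=\mathbb E[s_i\mid\mathcal A]$, so that $v_i'=\bar W\bar s_i+\mathbb E[\Xi s_i\mid\mathcal A]$. By Cauchy–Schwarz,
$$
\|\mathbb E[\Xi s_i\mid\mathcal A]\|^2\le r\,\|\Sigma_t\|_{\rm op}\,\mathbb E\big[\|s_i\|^2\mid\mathcal A\big].
$$
Together with (5) and (8), this gives $\sum_i\mathbb E\|v_i-\bar W\bar s_i\|^2=o(n)$.

The subspace $\hat V$ minimizes $\sum_i\|\Pi_V^\perp v_i\|^2$ among subspaces $V$ of dimension $r$. Comparing it with one that contains the range of $\bar W$ gives
$$
\sum_i\|\Pi_{\hat V}^\perp v_i\|^2\le\sum_i\|v_i-\bar W\bar s_i\|^2 .
$$
With $D=\Pi_{\hat V}^\perp\bar W$, we conclude that
$$
\sum_i\mathbb E\|D\bar s_i\|^2=o(n). \tag{9}
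$$

**Step 5: an equation for the posterior mean.** To pass from (9) to (7), we must exclude a part of $\bar W$ that the vectors $\bar s_i$ do not detect. We show that
$$
\bar W=\frac1d\sum_ix_i\bar s_i^\top+E,\qquad\mathbb E\|E\|^2\to0. \tag{10}
$$
The likelihood of $W$ given $\mathcal A$ is
$$
\exp\big(-\|S_t-tW\|^2/2t\big)\prod_ip(y_i\mid W^\top x_i),
$$
and its logarithmic gradient is $H=\sum_ix_is_i^\top+B_t$. Note that $\mathbb E\|B_t\|^2=tdr=o(d^2)$.

For the Gaussian prior, integration by parts gives $d\,\bar W=\mathbb E[H\mid\mathcal A]$, which proves (10).

For the uniform frame, let $A=e_ae_b^\top-e_be_a^\top$ with $a<b$. The prior is invariant under $W\mapsto e^{uA}W$. Integrating $AW$ by parts along this flow gives
$$
\mathbb E\big[A^2W+\langle H,AW\rangle AW\mid\mathcal A\big]=0 .
$$
Sum over $a<b$, using $\sum A^2=-(d-1)I$ and $\sum\langle H,AW\rangle A=HW^\top-WH^\top$. This yields
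$$
(d-1)\bar W=\mathbb E[H-WH^\top W\mid\mathcal A].
$$
The matrix $H^\top W=\sum_is_i(W^\top x_i)^\top+B_t^\top W$ is, given $W$, a sum of independent centred terms. Its second moment is $O(n+t)=o(d^2)$, and (10) follows again.

**Step 6: conclusion.** Let $X$ be the $n\times d$ data matrix. All the vectors $D\bar s_i$ lie in the range of $D$, which has dimension at most $r$. By (10) and Cauchy–Schwarz,
$$
\|D\|^2=\langle D,\bar W\rangle=\frac1d\sum_i\langle x_i,D\bar s_i\rangle+\langle D,E\rangle\le\frac{\sqrt r\,\|X\|_{\rm op}}d\Big(\sum_i\|D\bar s_i\|^2\Big)^{1/2}+\|D\|\,\|E\| .
$$
Since $n=O(d)$, we have $\mathbb E\|X\|_{\rm op}^2=O(d)$. Also $\mathbb E\|D\|^2\le r$. By (9) and (10), the right side tends to zero in expectation. This proves (7). ∎

### B.4 Proof of Theorem 5.1

By (3) applied to $(w/\|w\|)^{\otimes k}$, every subspace $V$ satisfies
$$
\|Q_{V,\ell}\phi\|^2=\mathcal R_\ell\big(\|\Pi_Vw\|^2/\|w\|^2\big). \tag{11}
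$$
In its binomial form, $\mathcal R_\ell$ is bounded and continuous on $[0,1]$.

Suppose first that $n\notin\mathcal N_d$. Let $\hat u$ be a unit vector spanning $\hat V$, and let $w',w''$ be independent posterior samples. Write $\rho,\rho',\rho''$ for the inner products of $w,w',w''$ with $\hat u$. These three numbers are i.i.d. given $(\mathcal D_n,\hat u)$.

The seminorm $u\mapsto|\langle u,w'\rangle|/\|w'\|$ is determined by the data and independent randomness, and has width at most one. By Theorem 4.3, $\langle w,w'\rangle-\rho\rho'\to0$ in probability. The result of Barbier et al. then gives $|\rho\rho'|\to q^*$, and likewise for the other two pairs.

- If $q^*>0$, then $\rho^2=|\rho\rho'|\,|\rho\rho''|/|\rho'\rho''|\to q^*$ in probability.
- If $q^*=0$, then $(\mathbb E|\rho|)^2\le\mathbb E|\rho\rho'|\to0$, by conditional independence and uniform integrability.

In both cases (11) gives $\mathbb E\|Q_{\hat V,\ell}\phi\|^2\to\mathcal R_\ell(q^*)$. Parts (a) and (b) of Theorem 3.1 finish the proof for $n\notin\mathcal N_d$.

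For general $n$, choose $n_-\le n\le n_+$ outside $\mathcal N_d$ with $n_+-n_-=o(d)$. A space learned from $n$ samples is also learned from $n_+$ samples, which gives the lower bound. The spike computed from the first $n_-$ samples gives the upper bound. ∎

### B.5 Proof of Theorem 5.2

**The algorithm.** Construct $\mathsf X$ and $\nu=\nu_{\mathcal F}$ as in Appendix B.2. Let $\mathcal T$ be the image of the nuclear-norm unit ball under the adjoint of $u\mapsto\mathsf X(u)$. It is a symmetric compact convex set with support function $\nu$. Put
$$
\delta=\sqrt{\theta\log d/n_0}\to0,\qquad L=\big\lfloor\tfrac14\log_2(1/\delta)\big\rfloor\to\infty .
$$

1. Draw $R$ uniformly from $\{2^{L+1},\dots,2^{2L}\}$.
2. Let $\hat\beta$ be the Euclidean projection of $z=\frac1{n_0}\sum_iy_ix_i$ onto $R\mathcal T$.
3. Output $V=\operatorname{span}\hat\beta$ if $\|\hat\beta\|\ge L^{-1/4}$, and $V=0$ otherwise.

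**The noiseless projection.** Let $\beta=\mu_1w$, let $\beta_R$ be its projection onto $R\mathcal T$, and put $\xi_R=\beta-\beta_R$. Optimality of the projection gives
$$
R\,\nu(\xi_R)=\langle\xi_R,\beta_R\rangle=:c_R\ge0 .
$$
Since $\|\beta\|^2=\|\beta_R\|^2+\|\xi_R\|^2+2c_R$, we have $c_R\le\mu_1^2$ and $\|\beta_R\|\le|\mu_1|$. In particular $\nu(\xi_R)\le\mu_1^22^{-L}$.

The point $(1+c_R/\mu_1^2)\beta_R$ belongs to $2R\mathcal T$. Hence
$$
\|\xi_{2R}\|^2\le\|\xi_R\|^2-c_R^2/\mu_1^2 .
$$
Summing over the $L$ values of $R$ gives $\mathbb E\,c_R^2\le\mu_1^4/L$.

**The noise.** The component of $z-\beta$ along $w$ has second moment $O(1/n_0)$. Given the labels, its component orthogonal to $w$ is a standard Gaussian vector of $w^\perp$ multiplied by $\|y\|/n_0$. Therefore
$$
\mathbb E\,\nu(z-\beta)\le C\,(1+\mathsf w(\nu))/\sqrt{n_0}\le C\delta .
$$
Adding the optimality conditions of the two projections gives
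$$
\|\hat\beta-\beta_R\|^2\le\langle z-\beta,\hat\beta-\beta_R\rangle\le2R\,\nu(z-\beta).
$$
As $R\le\delta^{-1/2}$, the expectation of the left side is at most $C\sqrt\delta$. With $\hat\xi=\beta-\hat\beta$, we obtain
$$
\mathbb E\,\nu(\hat\xi)\to0,\qquad\mathbb E|\langle\hat\xi,\hat\beta\rangle|\le CL^{-1/2}.
$$

**Conclusion.** If $V\ne0$, then $\Pi_V^\perp\beta=\hat\xi-\Pi_V\hat\xi$, and $\|\Pi_V\hat\xi\|\le L^{1/4}|\langle\hat\xi,\hat\beta\rangle|$. If $V=0$, then $\Pi_V^\perp\beta=\hat\xi+\hat\beta$, and $\|\hat\beta\|<L^{-1/4}$. Together these give $\mathbb E\,\nu(\Pi_V^\perp w)\to0$.

Apply (2) with $U=\operatorname{span}w$. The function $\phi$ is invariant under $G_U$, we have $\|\Delta\phi\|\le k$, and $\theta=o(d)$. Thus $\|\Pi_{\mathcal F}Q_{V,\ell}\phi\|=o(1)$, and so
$$
\operatorname{dist}^2(\phi,\mathcal F)\ge\|Q_{V,\ell}\phi\|^2-o(1).
$$
Lemma A.3 gives $\operatorname{dist}^2(\phi,\mathcal G_{V,M})\le\|Q_{V,\ell}\phi\|^2+o(1)$, which completes the proof. ∎
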